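\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\dif}{\,\mathrm{d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\begin{document}

\title[Random variables generating an Orlicz norm]{On random variables generating an Orlicz norm: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $1<p<\infty$ and let $M$ be a normalized Orlicz function of class $\mathcal C^3$ on $(0,\infty)$ such that $M'(0)=0$ and $s^{2-p}M''(s)$ is non-increasing. We show that independent random variables $X_1,\dots,X_n$ with the density found by Alonso-Guti\'errez, Christensen, Passenbrunner and Prochno satisfy
\[
\frac{p-1}{p}\,\|x\|_M\leq \E\|(x_iX_i)_{i=1}^n\|_p\leq 2\,\frac{p-1}{p}\,\|x\|_M,\qquad x\in\R^n.
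\]
This contains their main theorem, with explicit constants. The proof is self-contained: both bounds follow by taking expectations in an elementary inequality for $n$ non-negative numbers.
\end{abstract}

\maketitle

\section{Introduction}

Kwapie\'n and Sch\"utt \cite{KS} showed that certain averages over permutations are equivalent to Orlicz norms, and used this to study symmetric subspaces of $\ell_1$. Gordon, Litvak, Sch\"utt and Werner \cite{GLSW1,GLSW2} developed a counterpart for independent copies $X_1,\dots,X_n$ of an integrable random variable. In particular, $\E\|(x_iX_i)_{i=1}^n\|_p$ is equivalent to an Orlicz norm of $x$ that is determined by $p$ and the distribution of $X_1$.

The inverse problem is to find the distribution when the Orlicz function $M$ is prescribed. For $p=2$ a solution embeds $\ell_M^n$ into $L_1$, in the spirit of \cite{BDC,S}. Under a differential condition on $M$, Alonso-Guti\'errez, Christensen, Passenbrunner and Prochno \cite[Theorem 1.1]{ACPP} solved the problem with an explicit density. Their proof passes through maxima. A theorem of Prochno and Riemer \cite{PR} turns the $\ell_p$-norm into an expected maximum involving auxiliary random variables $\xi_i$. The law of the products $X_i\xi_i$ is then computed and matched with the law obtained by inverting the estimate for expected maxima in \cite[Lemma 5.2]{GLSW2}. The later treatment by Alonso-Guti\'errez, Passenbrunner and Prochno \cite[Lemma 2.6 and Section 6]{APP} also uses auxiliary variables and rests on that estimate.

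The purpose of this note is to give a direct proof. It yields the theorem in the following form:

\begin{thm}\label{main}
Let $1<p<\infty$ and let $M$ be an Orlicz function of class $\mathcal C^3$ on $(0,\infty)$ with $M'(0)=0$ and $\int_0^\infty s\dif M'(s)=1$. Suppose that
\[
f(u):=\Big(1-\frac2p\Big)\frac1{u^3}M''\Big(\frac1u\Big)-\frac1{pu^4}M'''\Big(\frac1u\Big)\geq0\qquad\text{for all }u>0.
\]
Then $f$ is a probability density on $(0,\infty)$. If $X_1,\dots,X_n$ are independent with density $f$, then every $x\in\R^n$ satisfies
\[
\frac{p-1}{p}\,\|x\|_M\leq \E\|(x_iX_i)_{i=1}^n\|_p\leq 2\,\frac{p-1}{p}\,\|x\|_M .
\]
\end{thm}

The bounds in \cite{ACPP} are $c_1(p-1)^{1/p}\|x\|_M$ and $c_2\|x\|_M$ with absolute constants $c_1,c_2$. They follow with $c_1=1/2$ and $c_2=2$, because Bernoulli's inequality gives
\[
(p-1)^{1/p}\leq 1+\frac{p-2}{p}=2\,\frac{p-1}{p}.
\]
It is also assumed in \cite{ACPP} that $M''(T)=0$ and that $M$ is linear on $[T,\infty)$, where $T=M^{-1}(1)$. We need neither assumption.

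The proof has two steps. In Section \ref{sec:rep} we check that $(p-1)M(s)=\E H(sX_1)$, where $H$ is $t^p$ continued along its tangent at $t=1$. This calculation is not new: under the hypotheses of \cite{ACPP} the identity is \cite[Lemma 2.6 and (17)]{APP}, and it reverses the computation that suggests the density in \cite[Section 3]{ACPP}. In Section \ref{sec:lp} we compare $H(\|y\|_p)$ with weighted sums of the numbers $H(y_i)$, where the $i$th weight does not depend on $y_i$, and take expectations. This comparison, Lemma \ref{lem:pointwise}, is where the simplification lies. It replaces the auxiliary variables, the law of the products, and the results quoted from \cite{GLSW2} and \cite{PR}.

The order of magnitude of $\E\|(Y_i)_{i=1}^n\|_p$ for independent $Y_i$ is well known, so the second step could also be based on general inequalities, such as those of Johnson and Schechtman \cite{JS} or Montgomery-Smith \cite[Theorems 1 and 8]{MS}. The proof of the latter uses rearrangements and inequalities of Hoffmann-J{\o}rgensen type. Rzeszut \cite[Section 3]{R} used duality and a variational argument to determine this expectation within a factor $2$ in terms of an $L_1+L_p$ norm. We use none of these results, and we do not truncate or rearrange the random variables.

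Our argument is modelled on the threshold proof of the prophet inequality, which goes back to Samuel-Cahn \cite{SC}. For independent $Y_i\geq0$ with $\sum_i\E(Y_i-1)_+=1$, that proof gives $1\leq\E\max_iY_i\leq2$. The lower bound is obtained by counting the excess $(Y_i-1)_+$ when no other variable exceeds $1$. For the $\ell_p$-norm we replace the indicator of this event by the weight $(1-\|(Y_j)_{j\neq i}\|_p)_+$.

\section{Preliminaries and Notation}

By an \emph{Orlicz function} we mean a convex function $M:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The space $\ell_M^n$ is $\R^n$ with the norm
\[
\|x\|_M=\inf\Big\{\rho>0\,:\,\sum_{i=1}^nM(|x_i|/\rho)\leq1\Big\}.
\]
Since $M$ is continuous, $\|x\|_M=1$ implies $\sum_iM(|x_i|)=1$. The right derivative $M'(0)$ equals $\lim_{s\downarrow0}M'(s)$ by convexity. As in \cite{ACPP}, $M$ is called \emph{normalized} if $\int_0^\infty s\dif M'(s)=1$. For $M$ of class $\mathcal C^2$ on $(0,\infty)$ this reads $\int_0^\infty sM''(s)\dif s=1$.

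We fix $1<p<\infty$, write $t_+=\max(t,0)$, and put
\[
H(t)=\begin{cases}t^p,&0\leq t\leq1,\\ pt-(p-1),&t\geq1.\end{cases}
\]
The function $H$ is increasing and continuously differentiable, with $H(0)=H'(0)=0$. Its second derivative is $p(p-1)t^{p-2}$ on $(0,1)$ and $0$ on $(1,\infty)$. Moreover,
\begin{equation}\label{eq:tangent}
H(t)-(p-1)(1-t)_+\leq pt-(p-1)\leq H(t),\qquad t\geq0.
\end{equation}
Indeed, for $t\geq1$ the three expressions coincide. For $t\leq1$ the first inequality says that $t^p\leq t$, and the second that $t^p$ lies above its tangent at $1$.

\section{A representation of the Orlicz function}\label{sec:rep}

We first write $M$ as a mixture of dilates of $H$.

\begin{lemma}\label{lem:rep}
Let $M$ and $f$ be as in Theorem \ref{main}. Then $f$ is a probability density and
\begin{equation}\label{eq:rep}
(p-1)M(s)=\int_0^\infty H(su)f(u)\dif u,\qquad s\geq0.
\end{equation}
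\end{lemma}

\begin{proof}
Let $g(s)=s^{2-p}M''(s)/p\geq0$. The definition of $f$ says that
\[
\frac{\mathrm d}{\mathrm du}\,g(1/u)=u^pf(u),
\]
so $f\geq0$ means exactly that $g$ is non-increasing. The normalization reads $\int_0^\infty ps^{p-1}g(s)\dif s=1$, which forces $g(s)\to0$ as $s\to\infty$. Hence $g(s)=\int_0^{1/s}u^pf(u)\dif u$, and by Tonelli's theorem
\[
1=\int_0^\infty u^pf(u)\int_0^{1/u}ps^{p-1}\dif s\dif u=\int_0^\infty f(u)\dif u.
\]
The same formula for $g$ gives
\[
(p-1)M''(s)=p(p-1)s^{p-2}\int_0^{1/s}u^pf(u)\dif u=\int_0^\infty u^2H''(su)f(u)\dif u.
\]
Now integrate twice in $s$, again using Tonelli's theorem. Since $M$, $M'$, $H$ and $H'$ vanish at $0$, the result is \eqref{eq:rep}.
\end{proof}

\section{The estimate for $\ell_p$-norms}\label{sec:lp}

The key to the proof is a deterministic inequality.

\begin{lemma}\label{lem:pointwise}
For $y\in[0,\infty)^n$ let $s=\|y\|_p$ and $s_i=\big(\sum_{j\neq i}y_j^p\big)^{1/p}$. Then
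\[
\sum_{i=1}^n(1-s_i)_+\,H(y_i)\leq H(s)\leq\sum_{i=1}^nH(y_i).
\]
\end{lemma}

\begin{proof}
The function $t\mapsto H(t^{1/p})$ vanishes at $0$ and is concave, its derivative being $\min(1,t^{1/p-1})$. It is therefore subadditive, which gives the second inequality.

If $s\leq1$, the first inequality holds because $\sum_iH(y_i)=H(s)$ and each weight $(1-s_i)_+$ is at most $1$. If $s>1$, then
\[
s_i\geq s_i/s\geq(s_i/s)^p=1-(y_i/s)^p .
\]
Thus $(1-s_i)_+\leq(y_i/s)^p$, so the weights add up to at most $1$. Since $H(y_i)\leq H(s)$ for every $i$, the first inequality follows.
\end{proof}

Taking expectations, we obtain the following estimate:

\begin{proposition}\label{prop:mean}
Let $Y_1,\dots,Y_n$ be independent non-negative random variables with $\sum_{i=1}^n\E H(Y_i)=p-1$. Then
\[
\frac{p-1}{p}\leq\E\|(Y_i)_{i=1}^n\|_p\leq2\,\frac{p-1}{p}.
\]
\end{proposition}

\begin{proof}
Let $S=\|(Y_i)_{i=1}^n\|_p$ and $S_i=\big(\sum_{j\neq i}Y_j^p\big)^{1/p}$. As $S_i$ is independent of $Y_i$ and $S_i\leq S$, we have
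\[
\E\big[(1-S_i)_+H(Y_i)\big]\geq\E(1-S)_+\cdot\E H(Y_i).
\]
Lemma \ref{lem:pointwise} therefore yields
\[
(p-1)\,\E(1-S)_+\leq\E H(S)\leq p-1.
\]
Combining this with \eqref{eq:tangent} at $t=S$, we get $0\leq p\,\E S-(p-1)\leq p-1$.
\end{proof}

The main theorem follows at once:

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{lem:rep}, $f$ is a probability density. By homogeneity we may assume $\|x\|_M=1$. Then \eqref{eq:rep} shows that the independent random variables $Y_i=|x_i|X_i$ satisfy
\[
\sum_{i=1}^n\E H(Y_i)=(p-1)\sum_{i=1}^nM(|x_i|)=p-1,
\]
and Proposition \ref{prop:mean} applies.
\end{proof}

\begin{rmk}
The Musielak-Orlicz version mentioned in \cite{ACPP} has the same proof, since Proposition \ref{prop:mean} does not require identical distributions. Let $M_1,\dots,M_n$ satisfy the hypotheses of Theorem \ref{main}, and let $X_1,\dots,X_n$ be independent with the corresponding densities. Then the same bounds hold with $\|x\|_M$ replaced by $\inf\{\rho>0:\sum_iM_i(|x_i|/\rho)\leq1\}$.
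\end{rmk}

\begin{rmk}
In Proposition \ref{prop:mean} the lower constant is optimal for every $p$, and the upper one is optimal for $p\geq2$. To see this, take $n=1$. If $Y_1$ equals $a\geq2$ with probability $(p-1)/H(a)$ and $0$ otherwise, then $\E Y_1\to(p-1)/p$ as $a\to\infty$. If $p\geq2$, the constant $Y_1=2(p-1)/p$ satisfies $H(Y_1)=p-1$.
\end{rmk}

\begin{rmk}
Removing the linearity assumption matters for $p\leq2$. If $M$ is as in Theorem \ref{main} and $M''=0$ on $[T,\infty)$, then $TX_1>1$ almost surely, and \eqref{eq:rep} gives $M(T)>1/(p-1)$. So under the normalization, $T=M^{-1}(1)$ is possible only for $p>2$. The hypotheses of Theorem \ref{main} can be met for every $1<p<\infty$. For example, $M''(s)=s^{p-2}e^{-s}/\Gamma(p)$ gives $f(u)=u^{-p-2}e^{-1/u}/\Gamma(p+1)$.
\end{rmk}

\section{The case $p=2$ and subspaces of $L_1$}

For $p=2$ the condition $f\geq0$ becomes $M'''\leq0$. The embedding of \cite[Corollary 6.1]{ACPP} then comes with an explicit constant:

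\begin{cor}
Let $M$ be a normalized Orlicz function of class $\mathcal C^3$ on $(0,\infty)$ with $M'(0)=0$ and $M'''\leq0$. For every $n\in\N$ there is a linear map $\Psi:\ell_M^n\to L_1[0,1]$ such that
\[
\frac1{2\sqrt2}\,\|x\|_M\leq\|\Psi x\|_{L_1}\leq\|x\|_M,\qquad x\in\R^n.
\]
\end{cor}

\begin{proof}
On $[0,1]$ choose symmetric random signs $\varepsilon_1,\dots,\varepsilon_n$ and random variables $X_1,\dots,X_n$ with density $-M'''(1/u)/(2u^4)$, all independent. Put $\Psi x=\sum_ix_i\varepsilon_iX_i$. Khintchine's inequality with Szarek's constant \cite{Sz} states that $\|a\|_2/\sqrt2\leq\E|\sum_ia_i\varepsilon_i|\leq\|a\|_2$ for all $a\in\R^n$. Apply it conditionally on $X_1,\dots,X_n$, and then use Theorem \ref{main} with $p=2$.
\end{proof}

\end{document}
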